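# Self-Steering Samplers: Sharp Bounds on the Posterior Variance of Flow Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The epistemic uncertainty of a flow matching policy is commonly measured by the spread of its action chunk under a Gaussian last-layer posterior. Saavedra-Ruiz et al. (2026) showed that, with a Lipschitz velocity and predictive variance at most $\sigma^2$, BayesDiff reports a total variance of $O(1/T)$ after $T$ Euler steps, while their estimator CoMP reports $O(1)$. We ask how large the variance being estimated can be under the same assumptions. For chunks of $H$ actions of dimension $d$, we: i) prove that its worst case grows linearly in $T$ and find the exact leading term, which is $\frac49\sigma^2HT/d$ when the velocity's Lipschitz constant is zero; ii) show that the growth already occurs for sinusoidal features, at every noise sample; and iii) prove that for $\ell$-Lipschitz features, fixed $d$ and fine grids, the worst case has order $\sigma^2\min\{e^{\Theta(\kappa)},H\log(2+\kappa)\}$, where $\kappa=\ell\sqrt H$. The same parameter gives an error bound for CoMP that is uniform in the number of steps and optimal in $\kappa$. Samplers with non-degenerate injected noise obey a bound free of $T$, $H$ and $\ell$.

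## 1 Introduction

A flow matching policy generates actions by integrating a learned velocity field. A posterior on the weights turns each noise sample into a random action chunk, and the covariance $P_T^\star$ of that chunk measures how far the prediction can be trusted. Computing $P_T^\star$ takes one integration per weight draw, so it is often replaced by a moment recursion.

BayesDiff (Kou et al., 2024) is such a recursion. Saavedra-Ruiz et al. (2026) prove that its total variance is at most $e^{2L}\sigma^2/T$, where $L$ is the Lipschitz constant of the maximum a posteriori (MAP) velocity and $\sigma^2$ bounds the predictive variance. Their Coherent Moment Propagation (CoMP) keeps the covariance between state and weights and satisfies the bound $e^{2L}\sigma^2$. Both results concern estimators. **Does the posterior itself satisfy the second bound?**

One might expect so, since the velocity error has size $\sigma$ everywhere and acts for one unit of time. However, $\sigma$ bounds the error at each fixed state, and the sampler visits states selected by the weight draw. Every step adds $H$ linear measurements of the draw to the state. The features depend on the state, so they can turn toward directions in which this particular draw is large. We call this *self-steering*. The sampler has no memory apart from the state it is moving, so it is not obvious that the effect can accumulate. We show that, to leading order, it accumulates as fast as it would with perfect recall:

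| | BayesDiff | CoMP | Posterior (this paper) |
|---|---|---|---|
| Worst-case total variance, fixed $L$ | $O(\sigma^2/T)$ | $O(\sigma^2)$ | $\Theta\big(\sigma^2(1+HT/d)\big)$ for $T\ge2$ |

Our contributions are the following.

1. We determine the worst-case posterior standard deviation up to an additive $O(e^L\sigma)$, for all $T$, $H$ and $d$ (Theorem 1).
2. We give one sinusoidal model that self-steers from every noise sample (Theorem 2), and two-sided bounds for Lipschitz features (Theorem 3).
3. We give conditions that rule the effect out: small $\ell\sqrt H$, under which CoMP has a non-asymptotic error bound (Theorem 4), or injected noise (Corollary 1).

## 2 Preliminaries

**Shared last layer.** The state is a chunk $x\in\mathbb R^{d\times H}$ whose columns are actions, and $D=dH$. We write $|\cdot|$ for the Frobenius norm and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. An action head applies one linear layer to each of the $H$ tokens, so $u_\theta=\theta\psi(x,t)$ with $\theta\in\mathbb R^{d\times p}$ and $\psi\in\mathbb R^{p\times H}$. Under the squared loss, the Laplace posterior gives the rows of $\theta$ a common covariance $\Sigma$ and makes them independent. With the whitened features $\Phi=\sqrt d\,\Sigma^{1/2}\psi$, we have

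$$u_\theta(x,t)=\bar u(x,t)+\xi(x,t),\qquad \xi(x,t)=d^{-1/2}\,W\Phi(x,t).\tag{1}$$

Here $\bar u$ is the MAP velocity and $W\in\mathbb R^{d\times p}$ has independent standard normal entries.

A *model* is a measurable pair $(\bar u,\Phi)$ of any finite width $p$. The case $H=1$ is a dense output layer. The case $d=1$, $H=D$ covers every velocity that is affine in Gaussian weights, whatever their covariance.

**Sampler.** Fix the noise sample $x_0$, and put $\Delta t=1/T$ and $t_i=i\Delta t$. The posterior and MAP trajectories are

$$x_{i+1}=x_i+\Delta t\,u_\theta(x_i,t_i),\qquad m_{i+1}=m_i+\Delta t\,\bar u(m_i,t_i),\qquad m_0=x_0.$$

We study $P_T^\star=\operatorname{Cov}(x_T)$.

**The CoMP recursion.** The extended Kalman variant, CoMP-EKF, returns $\mathcal N(m_T,P_T)$, where $P_T=\operatorname{Cov}(\delta x_T)$ and

$$\delta x_{i+1}=\big(I+\Delta t\,\nabla\bar u(m_i,t_i)\big)\delta x_i+\Delta t\,\xi(m_i,t_i),\qquad \delta x_0=0.\tag{2}$$

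If $\bar u$ is affine, the unscented variant returns the same Gaussian, apart from its numerical regularizer. All our examples have affine $\bar u$, so they apply to both variants.

**Assumptions.** Conditions (A1) and (A2) are those of Saavedra-Ruiz et al. (2026), who deduce from them that $\operatorname{tr}P_T\le e^{2L}\sigma^2$. We use (A3) only where stated.

- **(A1)** The field $\bar u(\cdot,t)$ is $L$-Lipschitz.
- **(A2)** For all $x,t$, $\ \mathbb E|\xi(x,t)|^2=|\Phi(x,t)|^2\le\sigma^2$.
- **(A3)** For all $x,y,t$, $\ \|\xi(x,t)-\xi(y,t)\|_2=|\Phi(x,t)-\Phi(y,t)|\le\ell|x-y|$.

Let $V_T$ be the supremum of $\operatorname{tr}P_T^\star$ over models satisfying (A1) and (A2). Let $V_T(\ell)$ be the supremum when (A3) is added. We set

$$\kappa=\ell\sqrt H,\qquad a_i=\Delta t\,(1+L\Delta t)^{T-1-i},\qquad \bar a=\sum_{i=0}^{T-1}a_i\le e^L.$$

Positive constants $c,C$ are absolute, and $C_L$ depends only on $L$. Their values may change from line to line.

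## 3 Self-Steering

We first work under (A1) and (A2) alone, and then measure how much feature regularity helps.

**The worst case grows linearly in $T$.**

**Theorem 1 (Variance explosion).** *Let $G_T=\sum_{i=0}^{T-1}a_i\sqrt{iH/d}$. For all $T,H,d\ge1$ and $L\ge0$,*

$$\sigma\Big(G_T-\frac{\bar a}{\sqrt d}\Big)\ \le\ \sqrt{V_T}\ \le\ \sigma\,(G_T+2\bar a).$$

*In particular, as $T\to\infty$,*

$$V_T=(1+o(1))\,\sigma^2\,\frac{HT}{d}\Big(\int_0^1e^{L(1-t)}\sqrt t\,dt\Big)^2.$$

*The lower bound already holds over models with affine $\bar u$ and $C^\infty$ features of width $(T-1)H$.*

*Proof sketch.* Before step $i$ the sampler has observed $W$ on at most $iH$ directions, and there $W$ has norm about $\sqrt d+\sqrt{iH}$. This gives the upper bound.

For the lower bound we store the observations in the low-order digits of the state. A large move by an imprecisely known amount would erase those digits. We therefore also keep one measurement in the state exactly, and drive the next move with it. The full proof is in Appendix A.2.

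**The growth occurs at every noise sample.** The models of Theorem 1 are tailored to $x_0$. If we give up the exact constant, Fourier features at geometric frequencies suffice.

**Theorem 2 (Sinusoidal features).** *Let $H\ge3$, $T\ge2$ and $\ell>0$. There is a model with $\bar u=0$, satisfying (A2) and (A3), whose features are finite sums of sinusoids in $x$, such that for every $x_0$:*

- *(a) if $\ell\ge\sqrt d$, then $\operatorname{tr}P_T^\star\ge c\,\sigma^2\frac Hd\min\{T,\log(2+\ell/\sqrt d)\}$;*
- *(b) if $\ell<\sqrt d$, then $|\mathbb Ex_T-m_T|\ge c\,\sigma\kappa/d$.*

*Proof sketch.* Each token climbs a sequence of random sinusoids, from coarse to fine. The fine moves are too small to undo the coarse ones. Afterwards every sinusoid has positive mean at the token's position, and their normalized sum drives one output coordinate (Appendix A.3).

**Lipschitz features have a threshold at $\ell\sqrt H\approx1$.**

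**Theorem 3 (Two-sided bounds).** *Under (A1)–(A3), for all $T,H,d$,*

$$\operatorname{tr}P_T^\star\le\mathbb E|x_T-m_T|^2\le C_L\,\sigma^2\min\{e^{C\kappa},\ H\log(2+\kappa)\}.$$

*Conversely, for $H\ge3$ and $\kappa_d=\kappa/\sqrt d$, even with $L=0$,*

$$\liminf_{T\to\infty}V_T(\ell)\ \ge\ \frac{c\,\sigma^2}{d}\min\{e^{c\kappa_d},\ H\log(2+\kappa_d)\}.$$

The proofs are in Appendices A.4 and A.5. For fixed $d$ and $L$, the worst case stays bounded while $\kappa=O(1)$. It then grows exponentially until $\kappa$ has order $\log H$, and logarithmically afterwards. Thus a Lipschitz constant of order $\log H/\sqrt H$, which tends to zero, can inflate the variance by a factor of order $H$.

For a dense layer, the upper bound is $C_L\sigma^2\log(2+\ell)$ in every dimension. The growth with dimension therefore comes from sharing the layer across the chunk.

## 4 Consequences

We apply these results to three questions.

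- **Q1:** When is CoMP accurate?
- **Q2:** Can stochastic samplers self-steer in the same way?
- **Q3:** How large is the worst case at current policy sizes?

### 4.1 Accuracy of the propagated covariance

**Theorem 4 (Error of CoMP).** *Assume (A1)–(A3) with $\kappa\le1$, and let $\nabla\bar u(\cdot,t)$ be $\beta$-Lipschitz in operator norm. For all $T$, $p$ and $d$,*

$$\|x_T-m_T-\delta x_T\|_2\le C_L\,\sigma\,(\kappa+\beta\sigma).$$

*The same bound holds for $\big|\sqrt{\operatorname{tr}P_T^\star}-\sqrt{\operatorname{tr}P_T}\big|$ and for the 2-Wasserstein distance between the law of $x_T$ and $\mathcal N(m_T,P_T)$.*

The proof is in Appendix A.4. The term $\beta\sigma$ is the usual linearization error, and $\kappa$ accounts for self-steering. Theorem 2(b) has $\beta=0$ and Wasserstein error at least $c\sigma\kappa/d$. For fixed $d$, the dependence on $\ell\sqrt H$ is therefore optimal.

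### 4.2 Stochastic samplers

**Corollary 1 (Injected noise).** *Add $\sqrt{\Delta t}\,g_i\eta_i$ to step $i$ of both trajectories, where $g_i>0$ is deterministic and the $\eta_i$ are independent standard Gaussians, independent of $W$. Put $\Gamma=\Delta t\sum_ig_i^{-2}$. Under (A1) and (A2),*

$$\mathbb E\operatorname{tr}\operatorname{Cov}(x_T\mid\eta_0,\dots,\eta_{T-1})\le e^{2L}\sigma^2\big(1+\sigma^2\Gamma/d\big).$$

Noise limits what the path reveals about the weights. If the $g_i$ are bounded below, the bound is free of $T$, $H$ and $\ell$. The proof adapts the upper bound of Theorem 1 and is in Appendix A.2.

### 4.3 Size of the effect

The table evaluates Theorem 1 with $L=0$ for two head shapes used by Saavedra-Ruiz et al. (2026). CoMP reports at most $\sigma^2$ in both cases.

| Head shape | $H$ | $d$ | $T$ | Width needed / available | $V_T/\sigma^2$ |
|---|---|---|---|---|---|
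| $\pi_{0.5}$ on LIBERO | 10 | 7 | 10 | 90 / 1024 | between 3.7 and 19 |
| SmolVLA | 50 | 7 | 10 | 450 / 480 | between 22 and 52 |

These are worst cases over features, not measurements of the trained policies.

## 5 Related Work

Moment recursions for generative samplers include BayesDiff (Kou et al., 2024), the variants of Gupta et al. (2026) and Han et al. (2026), and CoMP (Saavedra-Ruiz et al., 2026). CoMP's bound concerns the linearized system (2), and its agreement with $P_T^\star$ is established by experiment. We are not aware of an earlier determination of the worst case of $P_T^\star$.

The closest theory concerns Gaussian process dynamics. Hewing et al. (2020) and Beckers and Hirche (2020) describe exact trajectories by sequential conditioning. Ridderbusch et al. (2023) identified the collapse with decreasing step size and proposed a linearized correction. Polymenakos et al. (2020) bound trajectories recursively by Gaussian suprema over balls, and our upper bound in Theorem 3 uses the same tools. The last two papers also exhibit failures of Gaussian approximations, caused by a nonlinear mean field. Our examples have an affine mean field, and they come with matching upper bounds.

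Several ingredients come from other areas. In compressible flows, velocity statistics along particles differ from those at fixed points (Falkovich et al., 2001). Bias from adaptively chosen queries, and its control by noise, are central to adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). Conditioning a Gaussian matrix on adaptive products is standard (Bayati and Montanari, 2011). Our constructions borrow storage in digits and sinusoidal error correction from analog computation (Moore, 1990; Graça et al., 2008). They also use scale-by-scale ascent, as in the optimization of hierarchical Gaussian fields (Addario-Berry and Maillard, 2020).

## 6 Limitations

Our lower bounds are worst-case results. They show what (A1) and (A2) cannot guarantee. They do not show that training produces self-steering features, and they are consistent with the good calibration reported for CoMP. By Theorem 3, linear growth in $T$ requires $\kappa$ to grow exponentially in $T$.

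The exact constant in Theorem 1 and the exponential regime in Theorem 3 are proved for a fixed noise sample. Theorem 3 leaves open the constant in the exponent, the sharp dependence on $d$, and the lower bound for $H\le2$.

## 7 Conclusion

Under the assumptions that give $O(1/T)$ for BayesDiff and $O(1)$ for CoMP, the posterior variance can have order $HT/d$, and we have found its exact leading constant. A guarantee for moment propagation must therefore also control how the features respond to the state. For a layer shared across an action chunk, the relevant quantity is $\ell\sqrt H$.

## A Appendix

### A.1 Standard facts and reductions

We use three standard facts (Boucheron et al., 2013; Vershynin, 2018).

- **(F1)** A $b$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le b^2$ and $\mathbb Ee^{q(f-\mathbb Ef)}\le e^{q^2b^2/2}$ for all real $q$.
- **(F2)** A standard Gaussian $d\times n$ matrix $Z$ satisfies $\mathbb E\|Z\|_{\rm op}\le\sqrt d+\sqrt n$.
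- **(F3)** The expected supremum of a separable centered Gaussian process is at most $C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N(\varepsilon)$ is the covering number in its $L^2$ metric.

Total variance is lower semicontinuous under convergence in probability. To see this, apply Fatou's lemma to $\frac12|X-X'|^2$, with $X'$ an independent copy of $X$.

By (A1), $|x_{i+1}-m_{i+1}|\le(1+L\Delta t)|x_i-m_i|+\Delta t|\xi(x_i,t_i)|$. Hence

$$\max_{j\le T}|x_j-m_j|\le\sum_{i=0}^{T-1}a_i\,|\xi(x_i,t_i)|.\tag{3}$$

*Scaling.* Dividing the state by $\sigma$ preserves $L$ and $\ell$ and replaces $\beta$ by $\beta\sigma$. We therefore take $\sigma=1$, except in the proof of Corollary 1.

*Reduction of the lower bounds to $d=1$.* Take a model $(\bar u',\Phi')$ with $d=1$ and constants $(L,\sigma/\sqrt d,\ell/\sqrt d)$. For $x\in\mathbb R^{d\times H}$ with first row $x'$, set $\Phi(x,t)=\sqrt d\,\Phi'(x',t)$. Let $\bar u$ have first row $\bar u'(x',t)$ and all other rows zero. This model has constants $(L,\sigma,\ell)$, and its first row follows the original sampler. Every stated lower bound thus follows from its case $d=1$. In that case we write states as column vectors, so that $\xi=\Phi^{\mathsf T}w$ with $w$ standard Gaussian.

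### A.2 Variance explosion

**Proof of Theorem 1, upper bound.** Pad the features with zeros so that $p\ge TH$, and write $\Phi_i=\Phi(x_i,t_i)$. We build matrices $U_i$ with $iH$ orthonormal columns. Starting from the empty matrix, obtain $U_{i+1}$ by appending $H$ columns to $U_i$, measurably, so that its range contains the columns of $\Phi_i$. Put $Z_i=WU_i$.

By induction, $x_i$ and $U_{i+1}$ are functions of $Z_i$, and given $Z_i$ the restriction of $W$ to the orthogonal complement of the range of $U_i$ is standard Gaussian. Indeed, given $Z_i$, the appended columns are fixed orthonormal vectors in that complement. Their images are standard Gaussian and independent of the rest of $W$, and together with $Z_i$ they determine $W\Phi_i$.

It follows that $Z_i$ is a standard Gaussian $d\times iH$ matrix, and that

$$\mathbb E\big[|W\Phi_i|^2\mid Z_i\big]=|Z_iU_i^{\mathsf T}\Phi_i|^2+d\,|(I-U_iU_i^{\mathsf T})\Phi_i|^2\le\|Z_i\|_{\rm op}^2+d.$$

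By (F1) and (F2), $\mathbb E\|Z_i\|_{\rm op}^2\le(\sqrt d+\sqrt{iH})^2+1$. Therefore

$$\|\xi(x_i,t_i)\|_2^2\le\big(1+\sqrt{iH/d}\big)^2+2\le\big(2+\sqrt{iH/d}\big)^2.$$

Minkowski's inequality in (3) gives the claim. ∎

**Proof of Theorem 1, lower bound.** Take $d=1$, $T\ge2$, $x_0=0$ and $\bar u=Lx$, and put $\alpha=1+L\Delta t$. Split $w$ into blocks $w_1,\dots,w_{T-1}\in\mathbb R^H$. Let $E_i$ be the inclusion of block $i$, and put $w_{<i}=\sum_{j<i}E_jw_j$.

*A strategy with perfect recall.* For $1\le i<T$, let $c_i(w)$ be $w_i$ with its first entry replaced by $1$. Define

$$Q_i(w)=E_i+w_{<i}e_1^{\mathsf T},\qquad q_i(w)=Q_i(w)c_i(w),\qquad N_i(w)=\frac{\langle q_i(w),w\rangle}{|q_i(w)|},$$

and set $Q_T=0$. Note that $Q_i$ depends only on the blocks before $i$, while $q_i$ and $N_i$ also use block $i$.

Since $q_i=E_ic_i+w_{<i}$, we have $N_i=(w_{i1}+\chi_k^2)/\sqrt{1+\chi_k^2}$. Here $\chi_k^2$ is chi-squared with $k=iH-1$ degrees of freedom and is independent of $w_{i1}$. The identity $\mathbb E[\chi_k^2f(\chi_k^2)]=k\,\mathbb Ef(\chi_{k+2}^2)$ and Jensen's inequality give

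$$\mathbb EN_i\ge\frac{k}{\sqrt{k+3}}=\frac{iH-1}{\sqrt{iH+2}}\ge\sqrt{iH}-1.$$

Let $s(w)=\operatorname{sign}(w_{11})\in\{\pm1\}$ and $X(w)=s(w)\sum_{i=1}^{T-1}a_iN_i(w)$. The sign has mean zero and variance one, so

$$\sqrt{\operatorname{Var}X}\ge\mathbb E[sX]\ge G_T-\bar a.$$

By lower semicontinuity, it suffices to construct models for which $x_T\to X(w)e_1$ in probability.

*Quantizing the weights.* Fix $\varepsilon\in(0,\frac12)$. Choose $R$ and $\rho>0$ so that the compact set

$$\Omega_0=\{w:\ |w|\le R,\ \ |Q_i(w)^{\mathsf T}w|\ge2\rho\text{ for }1\le i<T\}$$

has probability at least $1-\varepsilon$. This is possible because $Q_i(w)^{\mathsf T}w=w_i+|w_{<i}|^2e_1$ is almost surely nonzero. Let $\eta\in(0,1)$ be small. The constants in $O(\eta)$ below depend only on $R,\rho,T,H,L$.

For $i=T-1,\dots,1$, in this order, choose finitely many disjoint closed cubes in $\mathbb R^H$ of total Gaussian measure at least $1-\varepsilon/T$. Let $\gamma_i>0$ bound their mutual distances from below. Take their diameters to be at most $\eta_i$, where

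$$\eta_i\le\eta/T,\qquad (R+1)\,\eta_i<\gamma_j/T\quad\text{for all }j>i.$$

Let $\Omega$ consist of those $w\in\Omega_0$ for which each $w_i$ lies in a cube of the $i$th family. This set is compact and has probability at least $1-2\varepsilon$. On $\Omega$, let $\hat w$ be the vector of cube centers, so that $|\hat w-w|\le\eta$. Define $Y_i=Q_i(\hat w)^{\mathsf T}w$. Then $Y_T=0$, and for $i<T$,

$$Y_i=w_i+\langle\hat w_{<i},w_{<i}\rangle e_1,\qquad |Y_i|\ge2\rho-R\eta\ge\rho.$$

The pair $(\hat w_{<i},Y_i)$ determines $\hat w_i$. Indeed, if two points of $\Omega$ share $\hat w_{<i}$ but not $\hat w_i$, their values of $Y_i$ differ by at least $\gamma_i-(R+1)\sum_{j<i}\eta_j>0$.

*Storing the history in the state.* Put $z_1=0$ and

$$z_{i+1}=\alpha z_i+\Delta t\big[(1-\varepsilon)s(\hat w)N_i(\hat w)e_1+\zeta_i\big],\qquad 1\le i<T.$$

There are finitely many histories $(\hat w_1,\dots,\hat w_i)$. We choose $\zeta_i$ as a function of the history, with $|\zeta_i|\le\eta$, so that distinct histories give distinct values of $z_{i+1}$. We will arrange that on $\Omega$,

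$$x_i=z_i+\lambda Y_i\qquad(1\le i\le T).\tag{4}$$

Choose $\lambda\in(0,\eta]$ so small that $z_i+\lambda Y_i$ determines $z_i$. For $i<T$ it then determines $\hat w_{<i}$, $Y_i$ and $\hat w_i$. The possible values of $z_i+\lambda Y_i$ thus form finitely many disjoint compact sets, indexed by $(\hat w_1,\dots,\hat w_i)$. On each set, $Y_i=(x-z_i)/\lambda$ is an affine function of the state $x$.

*The features.* Set $\Phi(\cdot,0)=T\lambda E_1$, which gives (4) for $i=1$. For $1\le i<T$, define on each of the compact sets

$$\Phi(x,t_i)=(1-\varepsilon)s\,\frac{q_ie_1^{\mathsf T}}{|q_i|}+\frac{Q_iY_iv_i^{\mathsf T}}{|Y_i|^2}+T\lambda Q_{i+1},$$

$$v_i=T(z_{i+1}-\alpha x)-(1-\varepsilon)s\,\frac{\langle c_i,Y_i\rangle}{|q_i|}e_1.$$

Here $s,c_i,q_i,Q_i,Q_{i+1}$ are evaluated at $\hat w$, so they are constant on the set. The first term of $\Phi$ makes the large move, the second corrects it, and the third takes the next measurement.

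Suppose (4) holds at step $i$. Since $Q_i^{\mathsf T}w=Y_i$ and $\langle q_i,w\rangle=\langle c_i,Y_i\rangle$,

$$\Phi(x_i,t_i)^{\mathsf T}w=T(z_{i+1}+\lambda Y_{i+1}-\alpha x_i).$$

This is (4) at step $i+1$. Moreover,

$$v_i=\zeta_i-T\alpha\lambda Y_i+(1-\varepsilon)s\,\frac{\langle q_i,\hat w-w\rangle}{|q_i|}e_1=O(\eta).$$

Hence $|\Phi|\le1-\varepsilon+O(\eta)<1$ for small $\eta$. Each formula is smooth near its compact set. Smooth cutoffs with disjoint supports in space and time extend $\Phi$ to a $C^\infty$ map with $|\Phi|\le1$.

On $\Omega$ we obtain $x_T=(1-\varepsilon)X(\hat w)e_1+O(\eta)$. The function $X$ is continuous almost everywhere. Letting $\varepsilon\to0$, with $\eta$ small enough for each $\varepsilon$, gives the required convergence. ∎

**Proof of Corollary 1.** Write $\Phi_j=\Phi(x_j,t_j)$. The likelihood of the path $(x_0,\dots,x_i)$ is Gaussian in $W$. Given the path, the rows of $W$ are therefore independent Gaussians with covariance

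$$\Sigma_i=\Big(I+\sum_{j<i}\frac{\Delta t}{d\,g_j^2}\Phi_j\Phi_j^{\mathsf T}\Big)^{-1}\preceq I.$$

Let $\hat W_i$ be the conditional mean. Since $I-(I+B)^{-1}\preceq B$ for $B\succeq0$,

$$\mathbb E|\hat W_i|^2=d\,\mathbb E\operatorname{tr}(I-\Sigma_i)\le\sigma^2\Gamma.$$

Thus $\mathbb E|\xi(x_i,t_i)|^2\le\sigma^2(1+\sigma^2\Gamma/d)$. The shared noise cancels in $x_i-m_i$, so (3) still holds. Finally, $m_T$ is a function of the noise, so the expected conditional variance is at most $\mathbb E|x_T-m_T|^2$. ∎

### A.3 Sinusoidal features

**Proof of Theorem 2.** Take $d=1$, and first suppose $\ell\ge1$. Write $x=(y_1,\dots,y_n,z,o)$ with $n=H-2$. Set

$$T_1=\lfloor T/2\rfloor,\qquad k=\min\{T_1,\,1+\lfloor\log_{16}\ell\rfloor\},\qquad N=\lfloor T_1/k\rfloor\ge\frac T{6k},$$

$$\eta=\tfrac1{16},\qquad \omega_j=12k\eta\sqrt n\,8^{j-1}\quad(1\le j\le k).$$

The weights are independent standard Gaussians $g_0,g_{hj},g'_{hj}$. Define

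$$F_{hj}(y)=g_{hj}\cos\omega_jy+g'_{hj}\sin\omega_jy=R_{hj}\cos(\omega_jy-\varphi_{hj}),\qquad M=\frac1{\sqrt{nk}}\sum_{h,j}F_{hj}(y_h).$$

*The field.* All velocities not listed here are zero.

- In the $j$th group of $N$ steps, for $j\le k$, the coordinate $y_h$ has velocity $\frac{\eta T}{N\omega_j^2}F'_{hj}(y_h)$.
- In the first $T_1$ steps, $z$ has velocity $g_0/2$.
- In the remaining $T-T_1$ steps, $o$ has velocity $\frac12M\cos z$.

In the first $T_1$ steps, $|\Phi|^2\le n(6k\eta/\omega_1)^2+\frac14=\frac12$, and the Lipschitz constant is at most $6k\eta$. In the remaining steps, $|\Phi|\le\frac12$, and the Lipschitz constant is at most $\frac12(1+\omega_k/\sqrt n)$. Both constants are at most $16^{k-1}\le\ell$.

*Gain at one scale.* Fix $h,j$, and write $R=R_{hj}$ and $\vartheta=\omega_jy_h-\varphi_{hj}$. In group $j$ the phase follows

$$\vartheta_{m+1}=\vartheta_m-\frac{\eta R}N\sin\vartheta_m.$$

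The weights of $F_{hj}$ have not been used before this group. So for every $x_0$, the phase $\vartheta_0$ is uniform modulo $2\pi$ and independent of $R$.

From $|\vartheta_m-\vartheta_0|\le\eta Rm/N$ we get $|\vartheta_N-\vartheta_0+\eta R\sin\vartheta_0|\le\eta^2R^2/2$. Taylor's theorem then gives

$$\cos\vartheta_N\ge\cos\vartheta_0+\eta R\sin^2\vartheta_0-\eta^2R^2.$$

Since $\mathbb ER^2=2$ and $\mathbb ER^3<4$, we obtain $\mathbb E[R\cos\vartheta_N]\ge\eta-4\eta^2\ge3\eta/4$.

*Later scales.* A group $j'>j$ moves $y_h$ by at most $\eta R_{hj'}/\omega_{j'}$. The resulting change in $F_{hj}(y_h)$ has mean absolute value at most

$$\eta\,(\mathbb ER)^2\sum_{m\ge1}8^{-m}=\frac{\pi\eta}{14}<\frac\eta4.$$

Hence $\mathbb EM\ge\frac\eta2\sqrt{nk}$ at step $T_1$.

*The output.* From step $T_1$ on, $M$ and $z$ are constant and independent. The variable $z$ is Gaussian with variance $\tau^2\ge1/36$. Whatever its mean, $\operatorname{Var}\cos z\ge\frac12(1-e^{-\tau^2})^2$. The output moves for a time of at least $\frac12$, so conditioning on $z$ gives

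$$\operatorname{Var}o_T\ge\tfrac1{16}(\mathbb EM)^2\operatorname{Var}\cos z\ge c\,nk.$$

This proves (a).

For $\ell<1$, take $k=1$ and $\eta=\ell/16$, and omit the factor $\cos z$. Both Lipschitz constants are then at most $6\eta\le\ell$. The same calculation gives $\mathbb Eo_T-o_0\ge\eta\sqrt n/8$, which proves (b). ∎

### A.4 Upper bounds for Lipschitz features

Assume (A1)–(A3) with $\sigma=1$, and define

$$S_i(r)=\sup_{|x-m_i|\le r}|\xi(x,t_i)-\xi(m_i,t_i)|.$$

**Lemma 1 (Oscillation of the field).** *The variable $S_i(r)$ is $\min\{\ell r,2\}$-Lipschitz in $W$, and*

$$\|S_i(r)\|_4\le C\sqrt H\min\big\{\ell r,\sqrt{\log(2+\ell r)}\big\}.$$

*For any random state $x$, which may depend on $W$,*

$$\|\xi(x,t_i)-\xi(m_i,t_i)\|_2\le C\min\Big\{\kappa\|x-m_i\|_8,\ \sqrt{H\log(2+\ell\|x-m_i\|_2)}\Big\}.\tag{5}$$

*Proof.* Put $b=\min\{\ell r,2\}$, which we may assume positive. It bounds $|\Phi(x,t_i)-\Phi(m_i,t_i)|$ on the ball, and this gives the Lipschitz claim.

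The variable $S_i(r)$ is the supremum of the Gaussian process $\langle V,\xi(x,t_i)-\xi(m_i,t_i)\rangle$ over $|x-m_i|\le r$ and $|V|\le1$. Its metric is at most $(\ell|x-x'|+b|V-V'|)/\sqrt d$, and its diameter is at most $2b/\sqrt d$. By the volume bound for Euclidean balls, its covering number at radius $\varepsilon b/\sqrt d$ is at most $(1+4\ell r/(\varepsilon b))^{2dH}$. Hence (F3) gives

$$\mathbb ES_i(r)\le Cb\sqrt{H\log(1+\ell r/b)}.$$

By (F1), passing to the $L^4$ norm adds at most $Cb$.

For (5), let $r=\|x-m_i\|_q$, which we may assume positive and finite. Let $J$ be the least $j\ge0$ with $|x-m_i|\le2^jr$. Markov's inequality gives $\Pr(J=j)\le2^{q(1-j)}$. By Cauchy–Schwarz,

$$\mathbb E|\xi(x,t_i)-\xi(m_i,t_i)|^2\le\sum_{j\ge0}\|S_i(2^jr)\|_4^2\,2^{q(1-j)/2}.$$

Use the linear bound with $q=8$ and the logarithmic bound with $q=2$. ∎

**Proof of Theorem 3, upper bound.** *The exponential bound.* Let

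$$K_i=|\xi(m_i,t_i)|+\sup_{j\ge0}2^{-j}S_i(2^j).$$

The $j$th term of the supremum has mean at most $C\kappa$. It is $2^{1-j}$-Lipschitz in $W$, so its standard deviation is at most $2^{1-j}$. Summing these deviations gives $\mathbb EK_i\le C(1+\kappa)$. Also, $K_i$ is $3$-Lipschitz in $W$.

Put $r_i=|x_i-m_i|$. Then $|\xi(x_i,t_i)|\le K_i(1+2r_i)$, and so

$$1+r_{i+1}\le\big(1+\Delta t(L+2K_i)\big)(1+r_i).$$

Thus $1+r_i\le\exp(L+2\Delta t\sum_{j<T}K_j)$. Jensen's inequality gives $\mathbb E(1+r_i)^8\le e^{8L}\Delta t\sum_j\mathbb Ee^{16K_j}$. By (F1),

$$\max_i\|x_i-m_i\|_8\le e^{L+C(1+\kappa)}.\tag{6}$$

*The logarithmic bound.* Let $y=H^{-1/2}\max_i\|x_i-m_i\|_2$, which is finite by (6). From (3) and (5),

$$y^2\le C_L\log(2+\kappa y)\le C_L\big(\log(2+\kappa)+y\big).$$

It follows that $y^2\le C_L\log(2+\kappa)$. ∎

**Proof of Theorem 4.** Let $e_i=x_i-m_i-\delta x_i$. Subtracting (2) from the sampler and applying Taylor's theorem gives

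$$|e_{i+1}|\le(1+L\Delta t)|e_i|+\Delta t\Big(\tfrac\beta2|x_i-m_i|^2+|\xi(x_i,t_i)-\xi(m_i,t_i)|\Big).$$

For $\kappa\le1$, (5) and (6) bound the $L^2$ norm of the bracket by $C_L(\beta+\kappa)$. Unrolling and restoring $\sigma$ proves the first claim. The other two follow from the coupling $(x_T,\,m_T+\delta x_T)$ and the triangle inequality for centered variables. ∎

### A.5 Lower bound for Lipschitz features

**Proof of Theorem 3, lower bound.** Take $d=1$, $\bar u=0$ and $x_0=0$.

If $\ell\ge\sqrt H$, then $\kappa\le\ell^2$ and Theorem 2(a) suffices. If $1<\ell<\sqrt H$, then $\kappa<H$, and the result for $\ell=1$ suffices because it gives $cH\log(2+H)$. So assume $\ell\le1$, and put

$$n=\lfloor H/2\rfloor,\qquad \nu=\ell\sqrt n\in[\kappa/2,\kappa].$$

Write $x=(v,y)\in\mathbb R^n\times\mathbb R^n$, leaving one coordinate idle if $H$ is odd. The weights are $g\in\mathbb R^n$ and scalars $g_{hj}$, all independent standard Gaussians. Put $\mu=|g|/\sqrt n$. The map $\Pi(v)=\ell v/\max\{1,\ell|v|\}$ projects $\ell v$ onto the unit ball, so it is $\ell$-Lipschitz.

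We define an ODE in five phases, each of length $1/5$. Velocities not mentioned are zero. For each weight draw, the field is bounded, Lipschitz in $x$ and piecewise constant in $t$, so Euler's method converges to its solution. By lower semicontinuity it suffices to bound the variance of $v(1)$. In the construction, replacing $g$ by $-g$ sends $(v,y)$ to $(-v,y)$. This variance therefore equals $\mathbb E|v(1)|^2$.

*Phases 1 and 2: record and amplify $g$.* First let $\dot v=g/\sqrt n$, for which $\Phi$ is constant and $|\Phi|=1$. Then let

$$\dot v=\tfrac12\langle g,\Pi(v)\rangle\,v/|v|,$$

with value zero at $v=0$. The feature matrix is $\frac12\min\{\ell|v|,1\}\,vv^{\mathsf T}/|v|^2$. Its radial and tangential derivatives are orthogonal and have norms at most $\ell/2$ and $\ell/\sqrt2$, so (A3) holds.

The solution is $v=rg/|g|$, where $r(1/5)=\mu/5$ and $\dot r=\frac12\mu\sqrt n\min\{\ell r,1\}$. The event $\mu\ge\frac12$ has probability at least $3/16$, by the Paley–Zygmund inequality. On this event there are two cases.

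- If $\ell r(3/10)<1$, then $\dot r\ge\nu r/4$ on $[1/5,3/10]$, so $r(3/10)\ge e^{\nu/40}/10$.
- Otherwise $\dot r\ge\sqrt n/4$ on $[3/10,2/5]$, so $r(2/5)\ge\sqrt n/40$.

Stopping here gives variance at least $c\min\{e^{\nu/20},n\}$. For any absolute constant $C_0$, this is at least $ce^{c\kappa}$ when $\nu\le C_0\log(2n)$.

It remains to obtain variance $cn\log\nu$ when $\nu>C_0\log(2n)$. We take $C_0$ large, so that $\nu$, $n\ge\nu^2$ and $k=\lfloor\frac14\log_2\nu\rfloor$ are all large. We work on the event

$$\mathcal E=\{|\mu-1|\le n^{-1/3}\},$$

which has probability at least $\frac12$ by Chebyshev's inequality. The first case above is now impossible, because $e^{\nu/40}/10\ge\sqrt n\ge1/\ell$. Hence $\Pi(v)=g/|g|$ after phase 2.

This lets us impose strong drifts on $y$. Let $b:\mathbb R\to[-1,1]$ be $\nu$-Lipschitz. The feature matrix $\frac1{2\sqrt n}\Pi(v)\,(b(y_1),\dots,b(y_n))$, paired with $g$, satisfies (A2) and (A3). It produces

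$$\dot y_h=\tfrac\mu2\,b(y_h).\tag{7}$$

*Phase 3: store $k$ signs in each $y_h$.* Put $\lambda=1/(10\sqrt n)$, $\lambda_j=2^{-j}\lambda$ and $s_{hj}=\operatorname{sign}g_{hj}$. We run $k$ rounds, each with two slots of length $1/(10k)$. In round $j$, the first slot uses $\dot y_h=5\lambda_jg_{hj}$, whose features are constant with norm at most $1$. The second slot uses (7) with

$$b(y)=k^2\lambda_j\sin(\pi y/\lambda_j).$$

This choice is admissible because $\pi k^2\le\nu\le\sqrt n$.

Call $h$ *good* if $k^{-2}\le|g_{hj}|\le k$ for all $j\le k$. This event is independent of $g$ and fails with probability at most $2/k$. We claim that for good $h$, after round $j$,

$$\Big|y_h-\sum_{i\le j}s_{hi}\lambda_i\Big|\le k^{-4}\lambda_j.\tag{8}$$

Argue by induction, and let $\omega=(y_h-\sum_{i<j}s_{hi}\lambda_i)/\lambda_j$. Before round $j$ we have $|\omega|\le2k^{-4}$. The first slot adds $g_{hj}/(2k)$, after which $\omega$ has sign $s_{hj}$ and $k^{-4}\le|\omega|\le\frac34$.

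The sum $\sum_{i<j}s_{hi}\lambda_i$ is an even multiple of $\lambda_j$, so the second slot gives $\dot\omega=\frac\mu2k^2\sin\pi\omega$. This multiplies $\tan(\pi\omega/2)$ by $e^{\pi\mu k/20}\ge k^8$. Afterwards $\tan(\pi|\omega|/2)\ge k^4$, and so $|\omega-s_{hj}|\le k^{-4}$. This proves (8).

*Phase 4: enlarge the stored digits.* Use (7) with $b(y)=20y\log A$, clipped to $[-1,1]$. Take $A=5\sqrt n/\nu$ in the first half of the phase and $A=2\sqrt\nu$ in the second. Both slopes lie in $(0,\nu]$. In the absence of clipping, each half multiplies $y_h$ by $A^\mu\le2A$.

A good coordinate starts with $|y_h|\le\lambda$. It stays below $1/\nu$ in absolute value during the first half, and below $4/\sqrt\nu$ during the second. It is therefore never clipped, and it is multiplied in total by

$$\big(10\sqrt{n/\nu}\big)^\mu=\frac{1+O(n^{-1/3}\log n)}{\lambda\sqrt\nu}.$$

Since $2^k\le\nu^{1/4}\le n^{1/8}$, inequality (8) yields

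$$\Big|\sqrt\nu\,y_h-\sum_{j\le k}s_{hj}2^{-j}\Big|\le2^{-k-1}.$$

*Phase 5: use the stored signs.* The last inequality places $y_h$ in one of $2^k$ intervals, indexed by the signs. Their gaps have length at least $2^{-k}/\sqrt\nu\ge2/\nu$. Linear interpolation gives deterministic $\nu$-Lipschitz functions $b_j:\mathbb R\to[-1,1]$ such that $b_j(y_h)=s_{hj}$ for every good $h$. Let

$$\dot v=\tfrac12M\,\Pi(v),\qquad M=\frac1{\sqrt{nk}}\sum_{h,j}g_{hj}\,b_j(y_h).$$

The vector $\big(b_j(y_h)/\sqrt{nk}\big)_{h,j}$ has norm at most $1$ and Lipschitz constant at most $\nu/\sqrt n=\ell$. So (A2) and (A3) hold in this phase too.

On $\mathcal E$ we have $g_{hj}b_j(y_h)\ge|g_{hj}|-2|g_{hj}|\mathbf 1\{h\text{ is not good}\}$. By Cauchy–Schwarz,

$$\mathbb E[M\mid g]\ge\sqrt{nk}\Big(\sqrt{2/\pi}-2\sqrt{2/k}\Big)\ge\tfrac12\sqrt{nk}\qquad\text{on }\mathcal E.$$

The variable $M$ is constant during the phase. When it is positive, $|v|$ increases by $M/10$. Jensen's inequality now gives

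$$\mathbb E|v(1)|^2\ge\Pr(\mathcal E)\,\frac{nk}{400}\ge c\,H\log(2+\kappa).\qquad∎$$
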